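# A Short Proof That Maximin Information Access Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximin access problem asks where to place $k$ seeds in a social network so that the individual least likely to hear a message is as likely as possible to hear it. Fish et al. proved that the problem is NP-hard and hard to approximate when the transmission probability $\alpha$ is below $(\sqrt5-1)/2$. They also proved that for $\alpha=O(1/n)$, matching the optimum efficiently takes a logarithmic factor more seeds. We derive all three statements from one reduction, which replaces each vertex of a Dominating Set instance by a directed path. The analysis consists of one distance bound and one union bound, and it gives all three conclusions for every fixed $\alpha\in(0,1)$ as well.

## 1 Introduction

A message spread by word of mouth can reach many people and still reliably miss those who are poorly connected. Influence maximization [9] counts the expected number of people reached, so it does not detect this failure. Fish, Bashardoust, boyd, Friedler, Scheidegger, and Venkatasubramanian [5] therefore proposed judging a set of seeds by the smallest probability with which anyone is informed.

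Their main theorem [5, Theorem 4.1] limits how well this objective can be optimized. For $n$-vertex networks with $0<\alpha<(\sqrt5-1)/2$, it makes three claims.

- **(A)** Finding an optimal set of $k$ seeds is NP-hard.
- **(B)** So is beating an approximation ratio of $O(\alpha)$. The ratio in their proof is $2\alpha-\alpha^3$.
- **(C)** If $\alpha=O(1/n)$, an efficient algorithm that matches the optimum for $k$ seeds must exceed the budget by a factor $\Omega(\ln n)$, unless P = NP.

How much do we need to understand about cascades to prove these claims?

### 1.1 Our Work

We need only that a path with $d$ edges transmits with probability $\alpha^d$.

The proof in [5] adds a source vertex to the incidence graph of a set system. It shows that the source must be seeded, that the optimum is at most $\alpha$, and that seeds can be moved from elements to sets without lowering the objective. It then compares one route of length one with several routes of length two. Since the longer routes can win that comparison, the argument splits. For (A) and (B), it specializes to Vertex Cover and solves $1-(1-\alpha^2)^2<\alpha$. For (C), it returns to Set Cover and takes $\alpha$ small.

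We make the routes long enough that their number no longer matters, so the argument does not split. Every vertex of our network also belongs to exactly one vertex of the input graph. Any seed set can therefore be read directly as a candidate solution, with no seeds to force or move.

*Limitations.* As in [5], the hard networks are directed. Ours contain cycles, whereas those in [5] happen to be acyclic. Acyclicity is not part of that theorem's statement.

Our contributions are these.

- We prove (A), (B), and (C) with a single reduction that needs no exchange argument and no case distinction on $\alpha$.
- The same proof improves the ratio in (B) to $\alpha$, and requires only that $\alpha$ stay bounded away from $1$.
- Changing one parameter rules out every ratio $\alpha^{O(1)}$, a possibility left open in [5].

### 1.2 Related Work

The proof in [5] is the only earlier proof of (A)–(C) that we know. Becker et al. [1] quote that theorem and study randomized versions of the problem.

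Our starting point is the classical reduction from Dominating Set to $k$-center, which separates radius one from radius two (Hsu and Nemhauser [8]; see also [7]). Ceccarello et al. [3] use such a separation, with a union bound over paths, to prove hardness of a related clustering problem. Their $N$-vertex instances have edge probability $1/N!$. Bhaskara et al. [2] study adding edges rather than seeds, and show for fixed $\alpha$ that even a certain power of the optimum is hard to attain.

The one-versus-two separation, the union bound, and the use of long paths to widen a probability gap should be credited to this body of work. What we add is the vertex replacement below, which lets these ideas prove all of (A)–(C) at once.

## 2 Definitions

Let $G$ be a directed graph on $n$ vertices, and let $S$ be a set of *seeds*. We use the standard live-edge description of the independent cascade model [9]. Each edge is *live* independently with probability $\alpha$, and a vertex is *informed* if it is reachable from $S$ along live edges.

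**Definition 1 (Maximin access).** Let $p_x$ be the probability that vertex $x$ is informed. For a budget $k\ge1$, set
$$\mu_{-\infty}(S)=\min_x p_x,\qquad \mathrm{OPT}_k=\max_{|S|\le k}\mu_{-\infty}(S).$$

The formulation in [5] also allows some seeds to be placed in advance. Our instances use none.

**Definition 2 (Domination).** For a vertex $v$ of an undirected graph $H$, let $N[v]$ consist of $v$ and its neighbors. A set *dominates* $H$ if it meets every $N[v]$. The smallest size of such a set is $\gamma(H)$.

We use two standard facts.

1. Finding a minimum dominating set is NP-hard [6, Problem GT2].
2. For some constant $c_0>0$, it is NP-hard to find a dominating set of size at most $c_0\,\gamma(H)\ln m$ in a graph $H$ with $m$ vertices, for $m$ large [10; see also 4].

These are the usual graph forms of the Set Cover hardness results invoked in [5]. Neither involves cascades, and only (C) needs the second.

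## 3 Maximin Access

The following theorem relaxes the objective and the budget together, so it contains all three claims.

**Theorem 3.1.** *Fix $0<a<1$ and $0<c<c_0$. Let $0<\alpha\le a$, where $\alpha$ may depend on $n$. Given $G$ and $k$, it is NP-hard to find a seed set $S$ with*
$$|S|\le(1+c\ln n)\,k\qquad\text{and}\qquad\mu_{-\infty}(S)\ge\alpha\cdot\mathrm{OPT}_k.$$

*Proof.* Let $H$ have $m$ vertices, and write $\gamma=\gamma(H)$. Choose a positive integer $\ell=O(\log m)$ with $ma^{\ell-1}\le1$. To build $G$, replace each vertex $v$ of $H$ by a *chain* $v_0\to v_1\to\dots\to v_\ell$, and add the edge $u_\ell\to v_0$ whenever $u\in N[v]$ (Figure 1). For a seed set $S$, let $D(S)$ be the set of vertices of $H$ whose chains contain a seed.

If we seed $u_\ell$ for each $u$ in a minimum dominating set, every vertex of $G$ can be reached from a seed in at most $\ell+1$ steps. Hence
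$$\mathrm{OPT}_\gamma\ge\alpha^{\ell+1}.\tag{1}$$

Now take any $S$ for which $D(S)$ misses some $N[v]$. A chain can be entered only at its first vertex. So every simple path from $S$ to $v_\ell$ ends with the $2\ell+1$ edges
$$u_0\to\dots\to u_\ell\to v_0\to\dots\to v_\ell$$
for some neighbor $u$ of $v$. There are fewer than $m$ neighbors, so the union bound gives
$$\mu_{-\infty}(S)<m\alpha^{2\ell+1}\quad\text{whenever } D(S) \text{ does not dominate } H.\tag{2}$$

For $k=\gamma$, a set $S$ as in the theorem satisfies $\mu_{-\infty}(S)\ge\alpha^{\ell+2}\ge m\alpha^{2\ell+1}$, by (1) and the choice of $\ell$. By (2), $D(S)$ dominates $H$. Since $n=m(\ell+1)=O(m\log m)$, for large $m$ we have
$$|D(S)|\le|S|\le(1+c\ln n)\,\gamma\le c_0\,\gamma\ln m.$$
Trying $k=1,\dots,m$ and keeping the smallest $D(S)$ that dominates $H$ therefore solves the NP-hard problem in Fact 2. ∎

```
 u_0 ──► u_1 ──► ··· ──► u_ℓ ──► v_0 ──► v_1 ──► ··· ──► v_ℓ
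  ▲                       │       ▲                       │
  └───────────────────────┘       └───────────────────────┘
```

*Figure 1: The chains of adjacent vertices $u$ and $v$, with the edge $v_\ell\to u_0$ omitted. A seed at $u_\ell$ reaches every vertex shown within $\ell+1$ steps. A message that reaches $v_\ell$ through $u$ from outside both chains must cross both in full.*

Taking $a=(\sqrt5-1)/2$ recovers the theorem of [5]. Each of the following would meet both requirements of Theorem 3.1:

- an optimal set of $k$ seeds, which gives (A);
- a set of $k$ seeds with approximation ratio at least $\alpha$, which gives (B) because $\alpha<2\alpha-\alpha^3$;
- a set of at most $ck\ln n$ seeds with access at least $\mathrm{OPT}_k$, which gives (C) without assuming $\alpha=O(1/n)$.

In the first two cases $|S|\le k$, so the reduction returns a minimum dominating set and Fact 1 suffices. Approximating the optimal *value* is equally hard. By (1) and (2), $\mathrm{OPT}_k\ge\alpha^{\ell+1}$ if $\gamma\le k$, and $\mathrm{OPT}_k<\alpha^{\ell+2}$ otherwise.

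### 3.1 Approximation ratios

Inequalities (1) and (2) hold for every $\ell\ge1$, so longer chains exclude much smaller ratios.

**Proposition 3.2.** *Fix $a,\varepsilon\in(0,1)$, and let $0<\alpha\le a$. Given $G$ and $k$, it is NP-hard to find a set $S$ of at most $k$ seeds with $\mu_{-\infty}(S)\ge\alpha^{n^{1-\varepsilon}}\cdot\mathrm{OPT}_k$.*

*Proof.* Use the same construction with $\ell=m^q$, where $q=\lceil1/\varepsilon\rceil$. Then $n\le2m^{q+1}$, so $t=n^{1-\varepsilon}$ satisfies $t\le2m^{q-\varepsilon}=o(\ell)$. For large $m$, it follows that $m\alpha^{\ell-t}\le ma^{\ell/2}\le1$. When $k=\gamma$, inequality (1) gives
$$\mu_{-\infty}(S)\ge\alpha^{t+\ell+1}\ge m\alpha^{2\ell+1}.$$
By (2), $D(S)$ is a minimum dominating set, and we find one by trying every $k$. ∎

The exponent is nearly the best possible. If $\mathrm{OPT}_k>0$, then at most $k$ strongly connected components have no incoming edge, since each of them needs a seed. Placing one seed in each gives every vertex access at least $\alpha^{n-1}$. Thus the ratio $\alpha^{n-1}$ is attainable in linear time.
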